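\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\title{Minimizing Regret Is Equivalent to\\ Predicting the Rewards of All Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Missing-data methods for contextual bandits rest on the premise that optimal regret is obtained by predicting the rewards of all arms.
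This paper proves a precise form of that premise and its converse.
For every reward class closed under negation, with arbitrary menus and known reward offsets, the minimax regret equals, up to logarithmic factors, the largest value of $\eps$ times the number of abstentions and mistakes needed to predict all arms within $\eps$.
The gap is $O(\log T)$ for adaptive contexts, whatever the number of arms $K$ and the size of the class, and it is polylogarithmic in $KT$ for oblivious contexts.
Both directions are black-box reductions.
The converse recovers the rewards of all arms from the choices that a policy makes in hypothetical bandit problems.
\end{abstract}

\noindent\textbf{Keywords:} contextual bandits, minimax regret, all-arm prediction, hypothetical bandit problem, coupling.

\section{Introduction}

In a contextual bandit, a learner repeatedly picks one arm from a menu of contexts and receives feedback from that arm alone.
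The standard analyses of optimism \citep{abbasi2011} and Thompson Sampling \citep{agrawal2013} accept this restriction and charge the regret to estimation errors on the played arms.
Missing-data methods instead treat the unobserved rewards as values to be imputed \citep{kim2019,kim2021}.
\citet{kim2025} takes this view furthest.
That work builds a hypothetical bandit whose actions are chosen only for estimation, couples it with the original bandit, and aims to obtain both accurate predictions for all arms and minimax regret under arbitrary contexts.

The underlying premise is that regret minimization is, at heart, the problem of predicting every arm.
There are reasons to doubt it in both directions.
Learning about a poor arm costs reward, and for this reason the two main guarantees of \citet{kim2025} cannot hold together (Proposition~\ref{prop:limit}).
Conversely, a policy only has to name one good arm, which looks far easier than estimating all $K$ of them.

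This paper shows that the two problems nevertheless have the same difficulty.
Consider a predictor that sees a menu and either predicts all of its arms or abstains and samples one.
Let $\sS(T,\eps)$ be the minimax expected number of rounds, out of $T$, in which it abstains or misses some arm by more than $\eps$.
Nothing is being maximized in this problem, and all arms are equally expensive to sample.
For adaptive contexts, the minimax regret $\sR(T)$ satisfies
\begin{equation}
\label{eq:intro}
\frac18\,\sup_{0<\eps\le1}\eps\,\sS(T,\eps)\;\le\;\sR(T)\;\le\;8\sum_{\ell\ge1}2^{-\ell}\,\sS(T,2^{-\ell}).
\end{equation}
Only $\log_2T$ terms of the sum matter, and the constants involve neither the number of arms nor the dimension nor the size of the class.
For oblivious contexts, the model of \citet{kim2025}, the same statement holds up to a factor polylogarithmic in $KT$.

A second theorem supplies a valid coupling with a hypothetical bandit.
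If a learner that samples any arm free of charge predicts all arms with cumulative squared error $E$, then the original bandit has regret $O(\sqrt{TE}\log T)$.
For adaptive contexts, every $\sqrt T$ regret bound arises in this way, up to logarithmic factors.

The results require that arms may carry known offsets and that rewards can be minimized as well as maximized.
The linear model has both properties, at the price of one extra coordinate and one extra arm.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} defines the two problems.
Section~\ref{sec:method} constructs the reductions and Section~\ref{sec:analysis} analyzes them.
Section~\ref{sec:consequences} derives consequences, including the optimal all-arm prediction error in the linear model.

\section{Related Literature}
\label{sec:related}

\begin{table}[t]
\centering
\caption{Descriptions of the minimax regret for general reward classes}
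\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Reference} & \textbf{Governing quantity} & \textbf{Gap between the bounds}\\
\midrule
\citet{abernethy2013} & KWIK bound & Upper bound only\\
\citet{foster2020} & Regression on the played arm & Polynomial in $K$\\
\citet{foster2021,foster2023} & Decision-estimation coefficient & Estimation term, e.g., $\log|\Fcal|$\\
\textbf{This work}, adaptive & All-arm prediction & $O(\log T)$\\
\textbf{This work}, oblivious & All-arm prediction & $O(\log^5 (KT))$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists the closest general results.
\citet{foster2020} turn an online regression algorithm with error $E$ into a policy with regret $O(\sqrt{KTE})$.
The factor $K$ is necessary for some classes and loose for others.
For linear rewards with $K\le d$, the optimal regret is of order $\sqrt{dT}$ for oblivious contexts \citep{chu2011} and $K^{1/4}\sqrt{dT}$ for adaptive contexts \citep{jin2026}, up to logarithmic factors.
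The decision-estimation coefficient \citep{foster2021,foster2023} gives upper and lower bounds that differ by an estimation term, which can be polynomial in the dimension.
That coefficient is a one-round quantity and needs no offsets.
The quantity in \eqref{eq:intro} is less explicit, being the value of a supervised learning game, but it leaves only a logarithmic gap.

Prediction with abstentions is studied in the knows-what-it-knows (KWIK) model \citep{li2011} and in its relaxation that tolerates mistakes \citep{sayedi2010}.
The game behind $\sS$ is a version of the latter in which a whole menu must be predicted and one arm can be sampled.
\citet{abernethy2013} reduce bandits to KWIK learning.
\citet{joseph2016} give reductions in both directions for \emph{fair} policies, and their converse probes the policy with an arm of known reward.
The converses below also use such an arm, but they apply to every policy with small regret.
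Playing one arm while observing another was studied by \citet{avner2012}.

Several tools are borrowed.
The elimination scheme of Section~\ref{sec:couple} is that of \citet{auer2002}, used with black-box predictors.
Section~\ref{sec:clear} finds a randomized fixed point, in the spirit of forecast hedging \citep{fosterhart2021}, by online gradient ascent \citep{zinkevich2003}.
Section~\ref{sec:perturb} combines the logit choice model \citep{mcfadden1974,hotz1993} with sign descent on a soft maximum \citep{sherman2013}.
Random subsampling follows \citet{cesabianchi2005}, and passing hard rounds to further learners follows \citet{schapire1990}.
The main contribution is the pair of converse reductions, which extract uniformly accurate predictions from a policy without losing a power of $K$.

\section{Contextual Bandit Problem}
\label{sec:problem}

\subsection{Notations}
Write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\eps_\ell=2^{-\ell}$.
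The $k$-th basis vector is $\mathbf e_k$, and $\mathbf e_0=0$.
A \emph{box} of radius $r$ is a ball of radius $r$ in $\|\cdot\|_\infty$, and projection onto it is coordinatewise clipping.
The letter $c$ without a subscript denotes an absolute constant.
All spaces are standard Borel, and $T\ge2$.

\subsection{Problem Formulation}
Let $\Fcal$ be a class of models on a context set $\mathcal X$.
A model $f$ assigns to each $x\in\mathcal X$ a value $f(x)\in[-1,1]$ and a nonempty set of admissible feedback distributions.
Usually the feedback is $f(x)$ plus Gaussian or sub-Gaussian noise, but its form plays no role in the reductions.

The environment fixes $f\in\Fcal$.
In round $t$ it shows a menu $(X_{1,t},\dots,X_{K_t,t})$ with $K_t\le K$ and offsets $c_{k,t}\in\RR$, and it privately selects an admissible feedback distribution for each context.
The learner plays $a_t\in\{0\}\cup[K_t]$.
An arm $k\ge1$ has mean reward $\mu_{k,t}=f(X_{k,t})+c_{k,t}$ and returns a fresh draw of its feedback.
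The \emph{outside arm} $0$ has reward $\mu_{0,t}=0$ and returns nothing.
The regret is $\sum_{t\le T}(\max_k\mu_{k,t}-\mu_{a_t,t})$.

An \emph{oblivious} environment makes all its choices in advance.
An \emph{adaptive} environment may use the past transcript and private randomness; in this case $K=\infty$, meaning finite menus of any size, is allowed.
Every minimax quantity below has an oblivious and an adaptive version, and each inequality compares versions of the same kind.

Let $\sR^+(T)$ be the minimax expected regret.
Let $\sR^-(T)$ be the same quantity when the mean rewards are $-f(X_{k,t})+c_{k,t}$ and the feedback is unchanged.
Set
\[
\sR(T)=\max\{\sR^+(T),\sR^-(T)\}.
\]
If the reward class and the family of additive noise distributions are closed under negation, then $\sR=\sR^+$.
This covers the usual linear, sparse, low-rank, kernel and H\"older classes.

A randomized procedure is identified with the conditional distribution of its next move given its transcript and its current input.
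This kernel does not depend on the environment and generates the same law of transcripts.
A procedure can therefore be asked what it would do on a hypothetical input, without any change to its transcript.
All per-round costs are nonnegative, so a guarantee for $T$ rounds also covers a run that stops earlier.

\subsection{All-Arm Prediction}
The prediction problems use the same menus and feedback, without offsets.
Write $v_t=(f(X_{k,t}))_{k\in[K_t]}$.

A \emph{selective predictor} either outputs a vector $m_t$ and observes nothing, or abstains, names one arm and observes its feedback.
An output with $\|m_t-v_t\|_\infty>\eps$ is an \emph{$\eps$-mistake}.
The \emph{cost} is the number of abstentions plus the number of $\eps$-mistakes.
Let $\sS(T,\eps)$ be the minimax expected cost, and put
\[
\Gamma(T)=\sup_{0<\eps\le1}\eps\,\sS(T,\eps).
\]

A \emph{free predictor} outputs $m_t$ in every round and then observes the feedback of one arm of its choice.
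Let $\sE(T)$ be the minimax value of $\EE\sum_{t\le T}\|m_t-v_t\|_\infty^2$.

Neither the offsets nor the two signs can be omitted from the comparison.
If $K=1$ and $\Fcal$ consists of all $[0,1]$-valued functions on an infinite set, then both regrets vanish without offsets, while prediction is hopeless.
If $f=-\II(\cdot=x_\star)$ on $\mathcal X=[K]$ with noiseless feedback, then playing as though $f=0$ until $x_\star$ is met gives $\sR^+(T)\le1$, while a predictor has to search for $x_\star$.

\section{Proposed Method}
\label{sec:method}

Section~\ref{sec:couple} builds a policy from predictors.
Sections~\ref{sec:clear} and~\ref{sec:perturb} build a predictor from policies, for adaptive and for oblivious contexts.

\subsection{Coupling Predictors with the Original Bandit}
\label{sec:couple}

A predictor may ask for any arm it is shown.
Algorithm~\ref{alg:couple} therefore shows the predictor of accuracy $\eps_\ell$ only those arms that coarser predictors could not rule out.
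It is stated for mean rewards $\mu_{k,t}=\phi_{k,t}(f(X_{k,t}))$, where the $1$-Lipschitz functions $\phi_{k,t}$ are shown with the menu.
The choices $\phi_{k,t}(z)=\pm z+c_{k,t}$ give the two problems above.

\begin{algorithm}[ht]
\caption{Coupled Elimination for Round $t$}
\label{alg:couple}
\begin{algorithmic}[1]
\STATE \textbf{Input:} selective predictors $P_1,\dots,P_L$. Let $P_0$ always output the zero vector.
\STATE $\Acal_0\gets\{0\}\cup[K_t]$.
\FOR{$\ell=0,\dots,L$}
\STATE Show $P_\ell$ the contexts of the arms in $\Acal_\ell\setminus\{0\}$. If there are none, use the empty vector as its output.
\STATE If $P_\ell$ abstains, play the arm it names, give the feedback to $P_\ell$ alone, and end the round.
\STATE From its output $m$, set $\hat\mu_0=0$ and $\hat\mu_k=\phi_{k,t}(m_k)$.
\STATE $\Acal_{\ell+1}\gets\{k\in\Acal_\ell:\hat\mu_k\ge\max_{j\in\Acal_\ell}\hat\mu_j-2\eps_\ell\}$.
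\ENDFOR
\STATE Play any arm in $\Acal_{L+1}$ and discard the feedback.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Regret of coupled elimination]
\label{lem:couple}
Let $N_\ell$ be the total number of abstentions and $\eps_\ell$-mistakes of $P_\ell$.
On every sample path, the regret of Algorithm~\ref{alg:couple} is at most $8\sum_{\ell=1}^L\eps_\ell N_\ell+4\eps_LT$.
\end{lemma}

\begin{proof}
Suppose that $\Acal_\ell$ contains an optimal arm $k_\star$ and that $P_\ell$ answers within $\eps_\ell$.
Then $\hat\mu_{k_\star}\ge\hat\mu_j-2\eps_\ell$ for all $j\in\Acal_\ell$, so $k_\star\in\Acal_{\ell+1}$.
Moreover, each $k\in\Acal_{\ell+1}$ satisfies
\[
\mu_{k,t}\ge\hat\mu_{k_\star}-3\eps_\ell\ge\mu_{k_\star,t}-4\eps_\ell .
\]
Level $0$ always answers within $\eps_0=1$.
If $\ell\ge1$ is the first level that abstains or errs, the played arm lies in $\Acal_\ell$ and has regret at most $4\eps_{\ell-1}=8\eps_\ell$.
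If there is no such level, its regret is at most $4\eps_L$.
\end{proof}

In the oblivious model, no procedure may be shown inputs that depend on its own past.
The next lemma records the arrangement that ensures this.

\begin{lemma}[Chains preserve obliviousness]
\label{lem:chain}
Let procedures $A_1,A_2,\dots$ run together in an oblivious environment, with at most one of them receiving feedback in each round.
Suppose that whether $A_i$ is consulted, and on which input, is determined by the environment's fixed choices, by independent external random variables, and by the runs of $A_1,\dots,A_{i-1}$ so far.
Then, conditionally on the external variables and on the entire runs of $A_1,\dots,A_{i-1}$, the procedure $A_i$ faces an oblivious environment.
\end{lemma}

\begin{proof}
Give each procedure an independent random seed and an independent table with one feedback value for every round and arm.
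At most one entry is read per round, so the law of the process is unchanged.
By induction, the runs of $A_1,\dots,A_{i-1}$ and the inputs of $A_i$ are functions of the external variables and of the first $i-1$ seeds and tables.
These are independent of the seed and table of $A_i$.
\end{proof}

\subsection{A Hypothetical Bandit with Clearing Offsets}
\label{sec:clear}

Let $\pi^+$ and $\pi^-$ be policies for the two signs.
Fix a round and drop the index $t$ from $v_t$.
For a vector $m$ and a sign $s$, let $\mathcal H(m,s)$ be the hypothetical round with the current contexts and the offsets $-sm_k-\eps/2$.
For the policy $\pi^s$, arm $k\ge1$ then has mean reward
\begin{equation}
\label{eq:hypo}
s(v_k-m_k)-\eps/2 .
\end{equation}
One may read $m_k$ as a price, the two policies as a buyer and a seller, and $\eps/2$ as a fee.
Algorithm~\ref{alg:clear} moves the prices until trading brings no profit on average.
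At such prices each trade loses the fee, and each badly priced arm is a missed opportunity.
Both losses appear as regret.

\begin{algorithm}[ht]
\caption{Clearing-Offset Predictor for Round $t$}
\label{alg:clear}
\begin{algorithmic}[1]
\STATE \textbf{Input:} policies $\pi^\pm$, accuracy $\eps$, tolerance $\xi>0$. Set $I=\lceil K_t/\xi^2\rceil$ and $m^1=0$.
\FOR{$i=1,\dots,I$}
\STATE Draw a uniform sign $s_i$ and an action $a_i$ of $\pi^{s_i}$ on $\mathcal H(m^i,s_i)$. Leave its transcript unchanged.
\STATE Let $m^{i+1}$ be the projection of $m^i+\xi s_i\mathbf e_{a_i}$ onto $[-1,1]^{K_t}$.
\ENDFOR
\STATE Set $m=m^i$ for a uniform $i\in[I]$. Draw a fresh uniform sign $s$ and a fresh action $a$ of $\pi^s$ on $\mathcal H(m,s)$.
\STATE If $a=0$, output $m$. Otherwise abstain and sample arm $a$.
\STATE Append this last hypothetical round, with its feedback if $a\ne0$, to the transcript of $\pi^s$.
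\end{algorithmic}
\end{algorithm}

\begin{lemma}[A clearing inequality]
\label{lem:clear}
Let $\Delta$ be the regret of the appended round.
Conditionally on the past and the menu,
\[
\EE[\Delta]\ge\frac\eps4\,\PP(\|v-m\|_\infty>\eps)+\frac\eps2\,\PP(a\ne0)-\xi .
\]
\end{lemma}

\begin{proof}
Since $v\in[-1,1]^{K_t}$,
\[
\|v-m^{i+1}\|_2^2\le\|v-m^i\|_2^2-2\xi\langle s_i\mathbf e_{a_i},v-m^i\rangle+\xi^2 .
\]
Summing over $i$ gives $I^{-1}\sum_i\langle s_i\mathbf e_{a_i},v-m^i\rangle\le K_t/(2\xi I)+\xi/2\le\xi$.
The triple $(m,s,a)$ has the law of $(m^i,s_i,a_i)$ for a uniform $i$, so $\EE\langle s\mathbf e_a,v-m\rangle\le\xi$.
By \eqref{eq:hypo},
\[
\Delta=\Big(\max_ks(v_k-m_k)-\frac\eps2\Big)_+-\langle s\mathbf e_a,v-m\rangle+\frac\eps2\,\II(a\ne0).
\]
If $\|v-m\|_\infty>\eps$, the first term exceeds $\eps/2$ for at least one sign.
The claim follows because $s$ is uniform and independent of $m$.
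\end{proof}

\subsection{Hypothetical Bandits with Perturbed Offsets}
\label{sec:perturb}

Clearing offsets depend on the policy's own past, so an oblivious guarantee says nothing about them.
Algorithm~\ref{alg:perturb} uses a chain of independent copies of the policies, each correcting the prediction of its predecessors.
Two obstacles arise.

First, a policy names a single arm, and correcting one arm per copy would require $K$ copies.
The remedy is to add independent Gumbel noise to the offsets.
A policy with small regret must then choose arms with nearly logit probabilities, and these probabilities indicate a correction for all arms at once.
Second, while the prediction is inaccurate, a policy trades profitably, and its requests for feedback are not controlled by its regret.
Early copies are therefore trained on few rounds, and the training rate rises as inaccurate rounds become rare.

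Set
\[
\lambda=\log(4KT),\qquad J=\lceil20\lambda^2\rceil,\qquad \tau_\ell=\frac{\eps_\ell}{\lambda},\qquad
\gamma_j=\frac12\Big(1-\frac1{20\lambda}\Big)^{J+1-j}.
\]
Let $\mathcal H_\ell(m,s)$ be the hypothetical round with the current contexts and the random offsets
\begin{equation}
\label{eq:gumbel}
-sm_k-\eps_\ell+\tau_\ell(G_k-G_0),
\end{equation}
where $G_0,\dots,G_{K_t}$ are fresh independent standard Gumbel variables.

\begin{algorithm}[ht]
\caption{Perturbed-Offset Predictor for Round $t$}
\label{alg:perturb}
\begin{algorithmic}[1]
\STATE \textbf{Input:} independent copies $\pi^s_{\ell,j}$ of $\pi^s$ for $s=\pm$, $\ell\in[L]$, $j\in[J]$. Set $m=0$.
\FOR{phase $\ell=1,\dots,L$}
\STATE Let $\Bcal$ be the box of radius $2\eps_\ell$ centered at $m$.
\FOR{stage $j=1,\dots,J$}
\STATE For each sign $s$, let $p^s$ be the law of the action of $\pi^s_{\ell,j}$ on $\mathcal H_\ell(m,s)$, averaged over the Gumbel variables.
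\STATE With probability $2\gamma_j$, run a \emph{test}: draw a uniform sign $s$, let $\pi^s_{\ell,j}$ act on $\mathcal H_\ell(m,s)$, and append the round to its transcript. If it picks $a\ne0$, abstain, sample arm $a$, give it the feedback, and end the round.
\STATE Set $z_k=1$ if $p_k^+\ge p_k^-$ and $z_k=-1$ otherwise.
\STATE Replace $m$ by the projection of $m+(\tau_\ell\log2)z$ onto $\Bcal$.
\ENDFOR
\ENDFOR
\STATE Output $m$.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
\label{sec:analysis}

The three constructions determine the minimax regret up to logarithmic factors.

\begin{theorem}[Equivalence of Regret and All-Arm Prediction]
\label{thm:main}
The following hold for every class $\Fcal$, every feedback model, every $K$ and every $T\ge2$.
\begin{enumerate}
\item[(i)] For adaptive and for oblivious contexts,
\[
\sR(T)\le8\sum_{\ell\ge1}\eps_\ell\,\sS(T,\eps_\ell)\le8\lceil\log_2T\rceil\,\Gamma(T)+8 .
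\]
\item[(ii)] For adaptive contexts, $\Gamma(T)\le8\,\sR(T)$.
\item[(iii)] For oblivious contexts, $\Gamma(T)\le c\log^4(4KT)\,\{\sR(T)+1\}$.
\end{enumerate}
\end{theorem}

Both sides refer to the same class, the same $K$ and the same horizon.
No growth condition is imposed, so the theorem covers bounded, parametric and nonparametric regret alike.
Parts (i) and (ii) are proved in Section~\ref{sec:easy}, and Section~\ref{sec:hard} gives the two lemmas behind part (iii).
Section~\ref{sec:free} treats free exploration.

\subsection{The Upper Bound and the Adaptive Converse}
\label{sec:easy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Run Algorithm~\ref{alg:couple} with predictors whose worst-case expected costs are within $\xi$ of $\sS(T,\eps_\ell)$.
In the adaptive model, the environment together with the other levels is an adaptive environment for $P_\ell$.
In the oblivious model, Lemma~\ref{lem:chain} applies.
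Thus $\EE[N_\ell]\le\sS(T,\eps_\ell)+\xi$ in both cases.
Apply Lemma~\ref{lem:couple} and let $\xi\to0$ and $L\to\infty$.
Since $\sS\le T$, the terms with $\ell>\lceil\log_2T\rceil$ contribute at most $8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Run Algorithm~\ref{alg:clear} with policies whose worst-case expected regrets are at most $\sR(T)+\xi$.
The trial actions $a_i$ are draws from known kernels, so an environment can generate them with its private randomness.
The offsets are fixed before the fresh action $a$ is drawn.
Hence the appended rounds of each policy form a run of at most $T$ rounds in an adaptive environment.
Summing Lemma~\ref{lem:clear} over the rounds gives
\[
\frac\eps4\,\sS(T,\eps)\le2\{\sR(T)+\xi\}+T\xi .
\]
Let $\xi\to0$.
\end{proof}

\subsection{Recovering All Rewards from Choice Probabilities}
\label{sec:hard}

Fix a round and a stage of phase $\ell$ in Algorithm~\ref{alg:perturb}, and write $\tau=\tau_\ell$.
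For each sign $s$, put $u_0^s=0$ and
\[
u^s_k=\frac{s(v_k-m_k)}{\tau}-\lambda\quad(k\ge1),\qquad
\psi^s(m)=\log\sum_{k\ge0}e^{u^s_k},\qquad
q^s_k=e^{u^s_k-\psi^s(m)} .
\]
The potential $\psi=\psi^++\psi^-$ is nonnegative, and it exceeds $\log2$ whenever $\|v-m\|_\infty>\eps_\ell$.
Let $D^s=\KL(p^s\|q^s)$ and $D=D^++D^-$.
The first lemma shows that small regret forces $p^s$ to be close to the logit distribution $q^s$.

\begin{lemma}[Regret dominates divergence]
\label{lem:kl}
Conditionally on the past, the menu and $m$, the expected regret of a test with sign $s$ is at least $\tau D^s$.
\end{lemma}

\begin{proof}
Drop the superscript $s$ and center the Gumbel variables, which leaves \eqref{eq:gumbel} unchanged.
Arm $k\ge0$ has mean reward $\tau(u_k+G_k-G_0)$.
Max-stability of the Gumbel law gives $\EE\max_k(w_k+G_k)=\log\sum_ke^{w_k}$ for every vector $w$.
Let $a$ be the action, whose marginal law is $p$.
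Taking $w_k=\log p_k$ on the support of $p$ yields $\EE[\log p_a+G_a]\le0$.
Therefore
\[
\EE\Big[\max_k(u_k+G_k)-u_a-G_a\Big]\ge\log\sum_ke^{u_k}-\sum_kp_ku_k+\sum_kp_k\log p_k=\KL(p\|q).\qedhere
\]
\end{proof}

The second lemma shows that a single stage contracts the potential at a rate that depends on $K$ only through $\lambda$.

\begin{lemma}[Contraction of the potential]
\label{lem:step}
Suppose $v\in\Bcal$, and let $m'$ be the vector that the stage produces from $m\in\Bcal$.
Then $\psi(m)\le8\lambda$, and
\[
\psi(m')\le\Big(1-\frac1{10\lambda}\Big)\psi(m)+3D+\frac2T,
\qquad
\sum_{s=\pm}(1-p_0^s)\le2\psi(m)+2D .
\]
\end{lemma}

The proof is in Appendix~\ref{app:step}.
Appendix~\ref{app:oblivious} combines the two lemmas to prove Theorem~\ref{thm:main}(iii).

\subsection{Hypothetical Bandits with Free Exploration}
\label{sec:free}

A free predictor is a hypothetical bandit in the sense of \citet{kim2025}, because its actions serve estimation alone.
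It can be coupled with the original bandit by carrying out its request on a random subset of rounds.
The subset must be chosen independently of the request.

\begin{lemma}[Thinning]
\label{lem:thin}
Let $A$ be a procedure whose expected total cost over $n$ rounds is at most $B$ in every adaptive environment.
Here the cost of a round is a nonnegative function of the model, the menu and the move.
Suppose that $A$ is consulted in a random number $Z\le T$ of rounds, and that each consultation is retained with probability $\gamma$, independently of the past and of the move.
A retained round is appended to the transcript with the feedback it requested, and the others are forgotten.
The transcript is erased after every $n$ retained rounds.

Then the expected cost of all consultations is at most $B(1/\gamma+\EE[Z]/n)$.
If $n=T$, it is at most $B/\gamma$.
The latter bound needs only an oblivious guarantee when the menus and feedback distributions are fixed in advance.
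\end{lemma}

\begin{theorem}[Equivalence with Free Exploration]
\label{thm:free}
For adaptive and for oblivious contexts,
\[
\sR(T)\le16\lceil\log_2T\rceil\sqrt{T\,\sE(T)}+8 .
\]
Conversely, for adaptive contexts, if $C\ge1$ and $\sR(n)\le\sqrt{Cn}$ for all $n\le T^2$, then
\[
\sE(T)\le c\,C\log^4T .
\]
\end{theorem}

The proofs are in Appendix~\ref{app:free}.
For adaptive contexts, the best constant $C$ in a $\sqrt{CT}$ regret bound is thus the all-arm prediction error of a learner who explores for free.
The need to earn reward while learning costs only logarithmic factors.

\section{Consequences}
\label{sec:consequences}

Passing from a policy to a predictor and back gives statements about bandits alone.
The first says that a policy for maximizing and minimizing $f$ can be converted to any other known Lipschitz objective, such as choosing the dose whose effect is nearest to a target.
The second converts expected regret into high-probability regret.

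\begin{corollary}[Transfer to other objectives]
\label{cor:transfer}
Let the mean rewards be $\phi_{k,t}(f(X_{k,t}))$ for known $1$-Lipschitz functions $\phi_{k,t}$, with the feedback unchanged.
The minimax regret is at most $c\log T\,\{\sR(T)+1\}$ for adaptive contexts and at most $c\log^5(4KT)\{\sR(T)+1\}$ for oblivious contexts.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main}(i) covers these rewards.
Combine it with parts (ii) and (iii).
\end{proof}

\begin{corollary}[Confidence amplification]
\label{cor:confidence}
For oblivious contexts and $\delta\in(0,1/2)$, some policy has regret at most
$c\log^5(4KT)\log(\lceil\log_2T\rceil/\delta)\{\sR(T)+1\}$ with probability at least $1-\delta$.
\end{corollary}

Now consider the linear model $f(x)=x^\top\theta_\star$, with contexts and parameter in the unit ball of $\RR^d$ and standard Gaussian noise.
For $d,K\ge2$, put
\[
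g(d,K)=\begin{cases}d\sqrt K,&K\le d,\\ d\min\{d,\sqrt{d\log K}\},&K>d.\end{cases}
\]
Let $\mathfrak R_T(d,K)$ be the minimax regret for adaptive menus of $K$ arms, without offsets or an outside arm.
\citet{jin2026} proves that
\begin{equation}
\label{eq:jin}
\frac{\sqrt{g(d,K)\,T}}{c\log(2d)}\le\mathfrak R_T(d,K)\le c\log(2dT)\sqrt{g(d,K)\,T},
\end{equation}
where the lower bound holds for $T\ge d^2$ and the upper bound for $T\ge d$.
Theorem~\ref{thm:free} turns this into the best accuracy with which all arms can be predicted under adaptive contexts.

\begin{corollary}[All-arm prediction in the linear model]
\label{cor:linear}
For adaptive contexts and $T\ge d^2$, the quantity $1+\sE(T)$ equals $g(d,K)$ up to factors polylogarithmic in $d$ and $T$.
\end{corollary}

Corollaries~\ref{cor:confidence} and~\ref{cor:linear} are proved in Appendix~\ref{app:cor}.

Equal difficulty does not mean that one run can solve both problems optimally.
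Algorithm~\ref{alg:couple} learns each arm only to an accuracy comparable with its gap.
The following instance of the known conflict between regret and inference \citep{simchilevi2023,ma2026} shows that some such restriction is unavoidable.

\begin{proposition}[Limit on simultaneous guarantees]
\label{prop:limit}
Let the contexts be $\mathbf e_1,\mathbf e_2$ in every round, with standard Gaussian noise and no offsets.
For an integer $n\ge1$, put $\theta=(1,0)$ and $\theta'=(1,-n^{-1/2})$.
Suppose a policy has regret at most $n$ with probability at least $0.9$ under $\theta$.
Then, under $\theta$ or under $\theta'$, any estimator of the second coordinate errs by at least $1/(2\sqrt n)$ with probability at least $0.2$.
\end{proposition}

\begin{proof}
The two laws of the first $n$ rewards of arm $2$ have divergence $1/2$, hence total variation distance at most $1/2$.
Couple them maximally, and use the same internal randomness and the same rewards of arm $1$ in both runs.
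Under $\theta$, each pull of arm $2$ has regret $1$.
The two runs therefore coincide with probability at least $0.4$, and on that event the common estimate is at distance at least $1/(2\sqrt n)$ from one of the two values.
\end{proof}

Regret $\tilde O(\sqrt T)$ thus forces an error of order $T^{-1/4}$ up to logarithmic factors.
On this instance, the self-normalized bound of \citet{kim2025} asserts an error $\tilde O(T^{-1/2})$, so it cannot hold together with the regret bound stated there.
The coupling lemma of that paper treats a hypothetical action that has been resampled until it matches the real one as an unconditioned draw.
Lemma~\ref{lem:thin} avoids this by retaining rounds independently of the hypothetical action.

\section{Conclusion}

For reward classes closed under negation, regret minimization with arbitrary menus and known offsets is equivalent to predicting all arms, up to logarithmic factors.
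The equivalence holds for adaptive and for oblivious contexts and for every form of feedback.
Upper and lower bounds on regret can therefore be proved in a supervised problem, and almost nothing is lost in doing so.

The reductions are information-theoretic, and the resulting policy is an elimination method rather than a form of Thompson Sampling.
Independent and identically distributed contexts are not treated as a separate model, and the converse in Theorem~\ref{thm:free} is proved only for adaptive contexts.
It also remains open whether the factors of $\log K$ in Theorem~\ref{thm:main}(iii) are necessary.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{app:step}
\begin{proof}
Both $v$ and $m$ lie in $\Bcal$, so $\|v-m\|_\infty\le4\eps_\ell=4\lambda\tau$ and $u_k^s\le3\lambda$.
Hence $\psi^s(m)\le\log(1+Ke^{3\lambda})\le4\lambda$, which gives $\psi(m)\le8\lambda$.
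Since $1-q_0^s=1-e^{-\psi^s(m)}$ and $x/(1+x)\le1-e^{-x}\le x$ for $x\ge0$,
\begin{equation}
\label{eq:q0}
\frac{\psi^s(m)}{5\lambda}\le1-q_0^s\le\psi^s(m).
\end{equation}
We also use the standard comparison of the Hellinger distance with the divergence,
\begin{equation}
\label{eq:hell}
\sum_k\Big(\sqrt{p_k^s}-\sqrt{q_k^s}\Big)^2\le D^s .
\end{equation}
The bound on $\sum_s(1-p_0^s)$ follows from $p_k^s\le2q_k^s+2(\sqrt{p_k^s}-\sqrt{q_k^s})^2$, \eqref{eq:q0} and \eqref{eq:hell}.

Let $\tilde m=m+(\tau\log2)z$.
For $k\ge1$, the step halves $e^{u_k^s}$ if $s=z_k$ and doubles it otherwise.
Thus
\[
e^{\psi^s(\tilde m)-\psi^s(m)}=1-\frac12(1-q_0^s)+\frac32\sum_{k\ge1:\,z_k\ne s}q_k^s .
\]
Write $\alpha_k=q_k^{-z_k}$ and $\beta_k=q_k^{z_k}$, where the superscripts are signs.
By $\log x\le x-1$ and \eqref{eq:q0},
\begin{equation}
\label{eq:drop}
\psi(\tilde m)\le\Big(1-\frac1{10\lambda}\Big)\psi(m)+\frac32\sum_{k\ge1}\alpha_k .
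\end{equation}

To bound the last sum, use $\alpha_k\le(\sqrt{\alpha_k}-\sqrt{\beta_k})_+^2+2\sqrt{\alpha_k\beta_k}$.
Because $u_k^++u_k^-=-2\lambda$, we have $\sqrt{\alpha_k\beta_k}\le e^{-\lambda}=1/(4KT)$.
Because $p_k^{z_k}\ge p_k^{-z_k}$,
\[
\sqrt{\alpha_k}-\sqrt{\beta_k}\le\Big(\sqrt{q_k^{-z_k}}-\sqrt{p_k^{-z_k}}\Big)+\Big(\sqrt{p_k^{z_k}}-\sqrt{q_k^{z_k}}\Big).
\]
Taking positive parts, squaring and applying \eqref{eq:hell} gives
\[
\sum_{k\ge1}\alpha_k\le2D+\frac1{2T}.
\]

Finally, projection onto $\Bcal$ moves each coordinate of $\tilde m$ toward $v_k$ without passing it.
So each term $e^{u_k^s}$ with $k\ge1$ either does not increase or ends at a value of at most $e^{-\lambda}$.
The projection therefore raises each $e^{\psi^s}\ge1$ by at most $1/(4T)$, and it raises $\psi$ by at most $1/(2T)$.
Together with \eqref{eq:drop}, the additive terms total at most $3D+5/(4T)$.
\end{proof}

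\subsection{Proof of Theorem~\ref{thm:main}(iii)}
\label{app:oblivious}
\begin{proof}
Let $\rho=\sR(T)+1$, and let $\pi^\pm$ have expected regret at most $\rho$ in all oblivious environments.
Fix $\eps\in(0,1]$ and run Algorithm~\ref{alg:perturb} with $L=\lceil\log_2(1/\eps)\rceil$.

For $\ell\in[L+1]$, call a round \emph{alive at phase $\ell$} if no earlier phase abstained and the vector entering phase $\ell$ is within $2\eps_\ell$ of $v_t$.
The vector entering phase $L+1$ is the output.
Every round is alive at phase $1$, and a round alive at phase $L+1$ incurs no cost.
It therefore suffices to count, for each $\ell\in[L]$, the rounds alive at phase $\ell$ but not at phase $\ell+1$.
Fix $\ell$ and write $\tau=\tau_\ell$.

\emph{Divergences.}
Order the copies by phase and then by stage.
Whether a round reaches a stage, and the vector $m$ with which it arrives, depend only on earlier stages.
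The test coins, the signs and the Gumbel variables are external.
By Lemma~\ref{lem:chain}, the tests of each copy have expected total regret at most $\rho$.
A round that reaches stage $j$ tests each sign with probability $\gamma_j$.
Lemma~\ref{lem:kl} therefore gives
\begin{equation}
\label{eq:budget}
\EE\sum_{t\text{ reaching stage }j}D_t\le\frac{2\rho}{\tau\gamma_j},
\end{equation}
where $D_t$ is the value of $D$ at that stage in round $t$.

\emph{Potentials.}
Let $\Psi_j$ be the expected sum of $\psi(m)$ on arrival at stage $j$, over the rounds that are alive at phase $\ell$ and reach that stage.
Stage $J+1$ denotes the end of the phase.
These rounds have $v_t\in\Bcal$, so Lemma~\ref{lem:step} gives $\Psi_1\le8\lambda T$.
Rounds that abstain only remove nonnegative terms.
By Lemma~\ref{lem:step}, \eqref{eq:budget} and $\rho/(\tau\gamma_j)\ge2$,
\[
\Psi_{j+1}\le\Big(1-\frac1{10\lambda}\Big)\Psi_j+\frac{7\rho}{\tau\gamma_j}.
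\]
Put $b=140\lambda\rho/\tau$.
We claim that $\Psi_j\le b/\gamma_j$ for all $j\in[J+1]$.
For $j=1$,
\[
\frac b{\gamma_1}\ge2b\,e^{J/(20\lambda)}\ge2b\,e^\lambda\ge8\lambda T .
\]
If the claim holds for $j$, then
\[
\Psi_{j+1}\le\Big(1-\frac1{10\lambda}+\frac1{20\lambda}\Big)\frac b{\gamma_j}=\frac b{\gamma_{j+1}} .
\]

\emph{Counting.}
Since $\gamma_{J+1}=1/2$, the expected number of alive rounds that end the phase with error above $\eps_\ell=2\eps_{\ell+1}$ is at most $2b/\log2\le3b$.
A round at stage $j$ abstains with probability $\gamma_j\sum_s(1-p_0^s)$.
By Lemma~\ref{lem:step} and \eqref{eq:budget}, the expected number of alive rounds that abstain there is at most
\[
2\gamma_j\Psi_j+\frac{4\rho}{\tau}\le3b .
\]
As $\lambda>2$, we have $J+1\le21\lambda^2$.
Phase $\ell$ thus loses at most $3b(J+1)\le8820\,\lambda^4\rho\,2^\ell$ rounds in expectation.
Summing over $\ell\le L$ and using $2^L\le2/\eps$ gives $\eps\,\sS(T,\eps)\le35280\,\lambda^4\rho$.
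\end{proof}

\subsection{Proofs of Lemma~\ref{lem:thin} and Theorem~\ref{thm:free}}
\label{app:free}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
By independence, the expected cost of the retained rounds is $\gamma$ times that of all consultations.
For the same reason, the coin may be tossed before the move.
A forgotten move is then a draw from a known kernel that leaves the transcript unchanged, so it can be regarded as private randomness of the environment.
Conditionally on the past at an erasure, the retained rounds up to the next erasure form a run of $A$ of length at most $n$, with expected cost at most $B$.
The expected number of runs begun is at most $1+\gamma\EE[Z]/n$.
If $n=T$, only the first run contains any rounds.
In that case, if the menus and feedback distributions are fixed in advance, the retained ones are fixed conditionally on the coins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
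Take a free predictor with worst-case error at most $E$, where $E>\sE(T)$, and consult it in every round.
With probability $\gamma$, abstain, sample the arm it requests and retain the round.
Otherwise output its prediction and forget the round.
By Lemma~\ref{lem:thin},
\[
\sS(T,\eps)\le\gamma T+\frac{E}{\gamma\eps^2}.
\]
Choose $\gamma=\sqrt{E/T}/\eps$ if this is at most $1$, and use $\sS\le T$ otherwise.
In both cases $\eps\,\sS(T,\eps)\le2\sqrt{TE}$.
Theorem~\ref{thm:main}(i) gives the first claim.

For the converse, let $L=\lceil\log_2T\rceil$, fix $\eps\in(0,1]$ and put $u=\lfloor1024C/\eps^2\rfloor+1$.
By Theorem~\ref{thm:main}(ii),
\begin{equation}
\label{eq:u}
\sS(n,\eps)<\tfrac14\sqrt{un}\qquad\text{for }2\le n\le T^2 .
\end{equation}
We first construct a free predictor with at most $L^2u$ expected $\eps$-mistakes in $T$ rounds.
This is trivial if $u\ge T$.
Otherwise, let $H$ be the least integer with $u2^{H-1}\ge T$.
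Since $u\ge4$, we have $2\le H\le L$ and $u4^{H-1}\le T^2$.

\emph{Replays.}
For $j\in[H]$, put $r_j=2^{H-j}$ and $n_j=ur_j$.
By \eqref{eq:u}, some selective predictor has expected cost at most $n_j/4$ over $n_jr_j$ rounds.
Use it to define a procedure $A_j$ for $n_j$ rounds.
On each menu, $A_j$ presents that menu repeatedly, until the predictor abstains or has answered $r_j$ times.
In the first case, $A_j$ abstains, requests the same arm and forwards the feedback.
In the second case, it outputs one of the $r_j$ answers, chosen uniformly.
The repetitions form an adaptive environment for the predictor.
So in expectation $A_j$ abstains at most $n_j/4$ times and makes at most $n_j/(4r_j)=u/4$ mistakes.

\emph{Cascade.}
In each round, consult $A_1,A_2,\dots$ until one of them answers, and output its answer.
Output zero if all $H$ abstain.
Then draw $U$ uniformly from $[H]$.
If $A_U$ was consulted, retain its round and carry out its request, if any.
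Forget all other consultations.

Let $Z_j$ be the expected number of consultations of $A_j$, and let $Z_{H+1}$ be the expected number of rounds in which all abstain.
We have $Z_1=T\le Hn_1$.
If $Z_j\le Hn_j$, then Lemma~\ref{lem:thin} with $\gamma=1/H$ gives
\[
Z_{j+1}\le\frac{n_j}4\Big(H+\frac{Z_j}{n_j}\Big)\le\frac{Hn_j}2 .
\]
Hence $Z_j\le Hn_j$ for all $j\in[H]$, and $Z_{H+1}\le Hu/2$.
By the same lemma, each $A_j$ makes at most $Hu/2$ expected mistakes.
The expected total is at most $H^2u/2+Hu/2\le L^2u$.

\emph{Combining scales.}
Construct such a predictor for each of $\eps_1,\dots,\eps_L$.
Consult all of them in each round and retain one chosen uniformly.
By Lemma~\ref{lem:thin}, the $\ell$-th makes at most $1025\,CL^3/\eps_\ell^2$ expected mistakes.
Put $m^0=0$, let $m^\ell$ be the projection of the $\ell$-th prediction onto the box of radius $\eps_{\ell-1}$ centered at $m^{\ell-1}$, and output $m^L$.

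If none of the first $\ell$ predictors errs, then $\|m^\ell-v_t\|_\infty\le\eps_\ell$ by induction, since each box contains $v_t$.
If $i$ is the first predictor that errs, then
\[
\|m^L-v_t\|_\infty\le\eps_{i-1}+\sum_{\ell\ge i}\eps_{\ell-1}\le6\eps_i .
\]
Therefore $\sE(T)\le36\cdot1025\,CL^4+T\eps_L^2\le c\,C\log^4T$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:confidence} and~\ref{cor:linear}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:confidence}]
Let $L=\lceil\log_2T\rceil$, and let $N$ be the least odd integer exceeding $25\log(L/\delta)$.
Fix $\eps$ and put $S=\sS(T,\eps)+1$.
Consult, in order, $N$ copies of a selective predictor with expected cost at most $S$.
If one abstains, carry out its request and end the round.
Otherwise output the coordinatewise median.
A copy that has abstained more than $10S$ times is retired and votes zero from then on.

Say that a copy fails if its cost exceeds $10S$.
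By Lemma~\ref{lem:chain} and Markov's inequality, each copy fails with probability at most $0.1$ given the runs of the earlier copies.
By Hoeffding's inequality, at most $N/4$ copies fail, except with probability $e^{-0.045N}\le\delta/L$.
The median errs only if at least $N/2$ copies err, and then at least $N/4$ of them are copies that do not fail.
There are thus at most $40S$ mistakes, and there are always at most $11SN$ abstentions.

Use these predictors at the $L$ levels of Algorithm~\ref{alg:couple}.
By Lemma~\ref{lem:couple}, Lemma~\ref{lem:chain} and a union bound, the regret is at most $cLN\{\Gamma(T)+1\}$ with probability at least $1-\delta$.
Apply Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The linear model is closed under negation, so $\sR=\sR^+$.
We show that
\begin{equation}
\label{eq:embed}
\mathfrak R_n(d,K)\le\sR(n)\le2\,\mathfrak R_n(d+1,K+1).
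\end{equation}
For the first inequality, set all offsets to $1$.
No arm is then worse than the outside arm, so a choice of that arm can be replaced by an arbitrary pull whose feedback is ignored.

For the second, treat the outside arm as the context $0$ with offset $0$ and simulate its feedback.
Let $\bar c$ be the largest offset.
Arms with $c_k<\bar c-2$ are suboptimal and can be discarded.
For the others, put $c_k'=c_k-\bar c+1\in[-1,1]$.
Use the contexts $(X_k,c_k')/\sqrt2$, repeating one if needed to fill the menu, and the parameter $(\theta_\star,1)/\sqrt2$.
From feedback $Y$, form $(Y+c_k')/2$ and add independent $\mathcal N(0,3/4)$ noise.
This is a standard instance in which all gaps are halved, which proves \eqref{eq:embed}.

By \eqref{eq:jin}, \eqref{eq:embed} and the trivial bound $\sR(n)\le2n$ for $n\le d$, the converse in Theorem~\ref{thm:free} applies with $C=c\,g(d,K)\log^2(2dT)$.
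This gives the upper bound on $\sE(T)$.
The lower bound follows from the first part of Theorem~\ref{thm:free} and the first inequalities in \eqref{eq:jin} and \eqref{eq:embed}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abernethy et~al.(2013)]{abernethy2013}
J.~Abernethy, K.~Amin, M.~Draief, and M.~Kearns. Large-scale bandit problems and KWIK learning. \emph{ICML}, 2013.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.

\bibitem[Auer(2002)]{auer2002}
P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.

\bibitem[Avner et~al.(2012)]{avner2012}
O.~Avner, S.~Mannor, and O.~Shamir. Decoupling exploration and exploitation in multi-armed bandits. \emph{ICML}, 2012.

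\bibitem[Cesa-Bianchi et~al.(2005)]{cesabianchi2005}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Chu et~al.(2011)]{chu2011}
W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.

\bibitem[Foster and Rakhlin(2020)]{foster2020}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.

\bibitem[Foster et~al.(2021)]{foster2021}
D.~J. Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2023)]{foster2023}
D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.

\bibitem[Foster and Hart(2021)]{fosterhart2021}
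D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 129, 2021.

\bibitem[Hotz and Miller(1993)]{hotz1993}
V.~J. Hotz and R.~A. Miller. Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies}, 60, 1993.

\bibitem[Jin(2026)]{jin2026}
T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

\bibitem[Joseph et~al.(2016)]{joseph2016}
M.~Joseph, M.~Kearns, J.~Morgenstern, and A.~Roth. Fairness in learning: Classic and contextual bandits. \emph{NeurIPS}, 2016.

\bibitem[Kim and Paik(2019)]{kim2019}
G.-S. Kim and M.~C. Paik. Doubly-robust lasso bandit. \emph{NeurIPS}, 2019.

\bibitem[Kim(2025)]{kim2025}
W.~Kim. Adaptive data augmentation for Thompson sampling. arXiv:2506.14479, 2025.

\bibitem[Kim et~al.(2021)]{kim2021}
W.~Kim, G.-S. Kim, and M.~C. Paik. Doubly robust Thompson sampling with linear payoffs. \emph{NeurIPS}, 2021.

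\bibitem[Li et~al.(2011)]{li2011}
L.~Li, M.~Littman, T.~Walsh, and A.~Strehl. Knows what it knows: A framework for self-aware learning. \emph{Machine Learning}, 82, 2011.

\bibitem[Ma et~al.(2026)]{ma2026}
W.~Ma, T.~T. Cai, and Y.~Wei. Optimal regret--inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

\bibitem[McFadden(1974)]{mcfadden1974}
D.~McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, 1974.

\bibitem[Sayedi et~al.(2010)]{sayedi2010}
A.~Sayedi, M.~Zadimoghaddam, and A.~Blum. Trading off mistakes and don't-know predictions. \emph{NeurIPS}, 2010.

\bibitem[Schapire(1990)]{schapire1990}
R.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.

\bibitem[Sherman(2013)]{sherman2013}
J.~Sherman. Nearly maximum flows in nearly linear time. \emph{FOCS}, 2013.

\bibitem[Simchi-Levi and Wang(2023)]{simchilevi2023}
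D.~Simchi-Levi and C.~Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. \emph{AISTATS}, 2023.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
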